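\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=25mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
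\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EQ}{\left[\begin{smallmatrix}E\\Q\end{smallmatrix}\right]}

\title{Controllability and stabilizability of port-Hamiltonian descriptor systems when only the interconnection is generic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Ilchmann, Kirchhoff and Schaller characterized relative generic controllability and stabilizability of port-Hamiltonian descriptor systems $\frac{\mathrm d}{\mathrm dt}Ex=(J-R)Qx+Bu$ when all coefficients vary. We fix arbitrary matrices $E,R,Q,B$ with $E^*Q=Q^*E\ge0$ and $R=R^*\geq 0$, and let only $J$ range over the skew-Hermitian matrices. For five controllability and three stabilizability concepts we give necessary and sufficient conditions for genericity, over the real and the complex numbers. In the real case these contain parity conditions. We deduce criteria in terms of dimensions for systems with bounds on the ranks of $E$, $Q$ and $R$. These include the earlier criteria and settle the case $\rk E\le r$, which was left open there.

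\paragraph{Keywords}
port-Hamiltonian system $\cdot$ differential-algebraic equation $\cdot$ controllability $\cdot$ stabilizability $\cdot$ relative genericity $\cdot$ rank constraints

\paragraph{Nomenclature}\ \\[2mm]
\begin{tabular}{lp{350pt}}
$\K$ & either $\R$ or $\C$\\
$\ell,n,m$; $\mu$ & positive integers; $\mu:=\min\{\ell,n\}$\\
$M^*$, $M^\top$, $M^+$ & conjugate transpose, transpose, Moore--Penrose inverse\\
$\cJ$ & the real vector space $\{J\in\K^{\ell\times\ell}\mid J=-J^*\}$\\
$\cX$, $X$ & a subspace of $\K^\ell$ and a matrix whose columns form a basis of it; likewise $\cY,Y$ and $\cU,U$, etc.\\
$e_i$ & the $i$-th unit vector\\
$t_+$ & $\max\{t,0\}$
\end{tabular}\\[2mm]
Empty matrices have full rank $0$, and the $0\times0$ matrix has determinant $1$.

\section{Introduction}

We study port-Hamiltonian descriptor systems
\begin{equation}\label{eq:pH}
\tfrac{\mathrm d}{\mathrm dt}Ex=(J-R)Qx+Bu,
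\end{equation}
where $J\in\cJ$, $B\in\K^{\ell\times m}$, and $E,Q\in\K^{\ell\times n}$, $R\in\K^{\ell\times\ell}$ satisfy
\begin{equation}\label{eq:data}
E^*Q=Q^*E\ge0,\qquad R=R^*\ge0 .
\end{equation}
The matrices $E,Q$ describe the storage of energy, $R$ its dissipation, and $B$ the ports. The matrix $J$ describes how these components are interconnected. We ask for which components a generic interconnection gives a controllable or stabilizable system.

Generic controllability of ordinary linear systems goes back to Lee and Markus~\cite{LM} and Wonham~\cite{Won}. Hinrichsen and Oeljeklaus~\cite{HO} added that, with at least two inputs, a generic segment of systems contains no uncontrollable one. Ilchmann and Kirchhoff treated unstructured differential-algebraic systems, first without~\cite{IK1} and then with a bound on $\rk E$~\cite{IK2}. Kirchhoff~\cite{Kir1} treated ordinary port-Hamiltonian systems.

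The closest earlier work is that of Ilchmann, Kirchhoff and Schaller~\cite[Thms.~4.1 and~5.1]{IKS}. Their reference set consists of all systems~\eqref{eq:pH}, or of all those with $R=0$, or with $R>0$. They prove that such systems are relative generically
\begin{equation}\label{eq:IKS}
\begin{array}{lcl}
\text{freely initializable, or impulse controllable}&\iff&\ell\le n+m,\\
\text{behaviourally controllable, or stabilizable}&\iff&\ell\ne n+m,\\
\text{completely or strongly controllable, or stabilizable}&\iff&\ell<n+m.
\end{array}
\end{equation}
In these sets $E$ and $Q$ generically have full rank. Hence~\eqref{eq:IKS} gives no information on square systems with singular $E$ or $Q$, nor on any prescribed choice of components. The reference sets with $\rk E\le r$ are proposed for future work in~\cite[Sec.~6]{IKS}. Kirchhoff~\cite{Kir2} later studied generic observability, also under certain rank constraints.

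Several related questions have been studied as well. The Kronecker structure of the pencils $sE-Q$ and $sE-(J-R)Q$ is investigated by Mehl, Mehrmann and Wojtylak~\cite{MMW} and by Dronka~\cite{Dro}. Parity restrictions caused by real skew-symmetric matrices occur in the regularization theory of Chu and Mehrmann~\cite{CM}. Hillar and Sottile~\cite{HS} consider pole placement by complex skew-symmetric feedback for generic systems with a matching symmetry. We know of no earlier answer to the question above.

Our main results, Theorems~\ref{thm:contr} and~\ref{thm:stab}, answer it for \emph{every} quadruple $(E,R,Q,B)$ with~\eqref{eq:data} and for all eight concepts in~\eqref{eq:IKS}. No rank or regularity assumption is made. The criteria involve six subspaces of $\K^\ell$ that are computed from the given matrices by linear algebra. They have the following consequences.
\begin{itemize}
\item Relative genericity is characterized by dimensions under simultaneous bounds on $\rk E$, $\rk Q$ and $\rk R$ (Theorems~\ref{thm:rank} and~\ref{thm:stabrank}). Both~\eqref{eq:IKS} and the problem in~\cite[Sec.~6]{IKS} are special cases.
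\item If $\rk[E,B]=\ell$ and $\kappa=\rk Q+\rk B-\ell\geq1$, then the matrices $J$ for which complete controllability fails have codimension at least $\kappa$ (Corollary~\ref{cor:codim}).
\item Three features of~\cite{IKS} do not persist. For fixed components the answer can depend on the field (Example~\ref{ex:contr}), and stabilizability can be generic although controllability is not (Corollary~\ref{cor:gap}). Under bounds on both $\rk E$ and $\rk Q$, it can happen that neither controllability nor its negation is relative generic (Remark~\ref{rem:special}).
\end{itemize}

Section~\ref{sec:prelim} introduces the invariants and the notions of controllability and genericity. In Section~\ref{sec:sets} we reduce the Hautus test to a compressed pencil and determine the generic behaviour of its zeros. Sections~\ref{sec:contr} and~\ref{sec:stab} contain the results on controllability and stabilizability, and Section~\ref{sec:concl} names some remaining questions.

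\section{System classes, controllability, and relative genericity}\label{sec:prelim}

\subsection{Port-Hamiltonian data and their invariants}

A quadruple $D=(E,R,Q,B)$ with~\eqref{eq:data} is called \emph{data}. We identify the system~\eqref{eq:pH} with the pair $(D,J)$. To $D$ we associate the subspaces
\begin{align*}
\cU&:=\im Q,& \cW_0&:=(\im B)^\perp,\\
\cU_\infty&:=\{Qx\mid Ex\in\im B\},& \cW&:=(\im B+E\ker Q)^\perp,\\
\cU_0&:=Q\ker E,& \cW_\infty&:=(\im B+\im E)^\perp .
\end{align*}
They satisfy $\cU_0\subseteq\cU_\infty\subseteq\cU$ and $\cW_\infty\subseteq\cW\subseteq\cW_0$. Put
\[
p:=\dim\cW,\qquad q:=\dim\cU,\qquad f:=\dim\cW_0-p,\qquad \rho:=p-\dim\cW_\infty .
\]

\begin{Definition}\label{def:inv}
A subspace $\cX\subseteq\K^\ell$ is \emph{critical} if $\K=\R$, $\dim\cX$ is odd, and $\cX\subseteq\ker R$. For subspaces $\cY,\cX$ let
\[
\varepsilon(\cY,\cX):=\begin{cases}1,&\cY=\cX\text{ and $\cX$ is critical},\\0,&\text{otherwise},\end{cases}
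\]
and $\gamma(\cY,\cX):=\min\{\dim\cY,\dim\cX\}-\varepsilon(\cY,\cX)$. Further, let
\begin{equation}\label{eq:nu}
\nu:=\begin{cases}
\rho-\varepsilon(\cW_\infty,\cU_\infty),&\rho\ge1,\ p=q,\\
1,&\rho\ge1,\ p=q+1,\ \cU\subseteq\cW,\ \cU\text{ critical},\ E^*Q=0,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
Finally, we introduce the condition
\begin{equation}\tag{Z}\label{eq:Z}
f=0\quad\text{or}\quad p+f\le q\quad\text{or}\quad f=\varepsilon(\cW,\cU)=1 .
\end{equation}
\end{Definition}

If $\K=\C$ or $R>0$, there are no critical subspaces. Then $\varepsilon\equiv0$, and $\nu=0$ means that $\rho=0$ or $p\ne q$.

For $0\le r,q\le\mu$ and a set $\cR$ of positive semidefinite Hermitian $\ell\times\ell$ matrices, we shall also consider the reference set
\[
\Sigma^{r,q}_{\cR}:=\{(D,J)\mid D=(E,R,Q,B)\text{ data},\ J\in\cJ,\ \rk E\le r,\ \rk Q\le q,\ R\in\cR\}.
\]
In this notation $q$ is a bound on $\rk Q$; it is attained on a dense subset by Lemma~\ref{lem:pairs}.

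\subsection{Controllability and stabilizability}

A \emph{zero} of a matrix pencil $P(s)$ is a number $\lambda\in\C$ with $\rk_\C P(\lambda)<\rk_{\K(s)}P(s)$. The zeros of $[sE-A,B]$ are the \emph{uncontrollable modes} of $\frac{\mathrm d}{\mathrm dt}Ex=Ax+Bu$. We use the concepts of~\cite[Props.~2.1 and~2.2]{IKS}, where their definitions by trajectories can be found. Only the algebraic characterizations are needed.

\begin{Proposition}[{\cite[Cor.~4.3]{BR}, \cite[Props.~2.1 and~2.2]{IKS}}]\label{prop:crit}
Let $\im Z=\ker E$. The system $\frac{\mathrm d}{\mathrm dt}Ex=Ax+Bu$ is
\begin{enumerate}[(i)]
\item freely initializable if, and only if, $\rk[E,A,B]=\rk[E,B]$;
\item impulse controllable if, and only if, $\rk[E,A,B]=\rk[E,AZ,B]$;
\item behaviourally controllable (stabilizable) if, and only if, it has no uncontrollable mode (with $\operatorname{Re}\lambda\ge0$);
\item completely controllable (stabilizable) if, and only if, it is freely initializable and behaviourally controllable (stabilizable);
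\item strongly controllable (stabilizable) if, and only if, it is impulse controllable and behaviourally controllable (stabilizable).
\end{enumerate}
\end{Proposition}

The cited rank tests take the form (iv) and (v) because
\[
\rk[E,B]\le\rk[E,AZ,B]\le\rk_{\K(s)}[sE-A,B]\le\rk[E,A,B].
\]
For the middle inequality, take $[Z',Z]$ invertible and let $\lambda\to\infty$ in $[(E-\lambda^{-1}A)Z',AZ,B]$.

\subsection{Genericity and relative genericity}

As in~\cite{IKS}, spaces of complex matrices are regarded as real vector spaces when we speak of genericity.

\begin{Definition}[{\cite{Kir1,IK2}, see~\cite[Def.~2.8 and Lem.~2.9]{IKS}}]
Let $S,V\subseteq\R^N$. The set $S$ is \emph{relative generic} in $V$ if $S\cap V$ contains a set that is relatively Zariski open and Euclidean dense in $V$. If $V$ is a vector space, we say \emph{generic}; this means that $V\setminus S$ lies in a proper algebraic subset of $V$.
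\end{Definition}

Finite intersections of relative generic sets are relative generic. A set is \emph{constructible} if it is a finite Boolean combination of algebraic sets. For each of the five controllability concepts, the controllable systems~\eqref{eq:pH} are cut out by a constructible set. Indeed, the conditions in Proposition~\ref{prop:crit}\,(i),\,(ii) are constructible in $(E,A,B)$, since
\[
\rk[E,AZ,B]=\rk\begin{bmatrix}E&0&0\\A&E&B\end{bmatrix}-\rk E .
\]
The existence of an uncontrollable mode is constructible by Chevalley's theorem, according to which projections of complex constructible sets are constructible~\cite[Lecture~3]{Har}. Substituting $A=(J-R)Q$ preserves constructibility.

We call a set \emph{parametrized} if it is the image of a non-empty Zariski open set $O\subseteq\R^N$ under a rational map whose denominators do not vanish on $O$. Points, vector spaces and products of parametrized sets are parametrized. The map $L\mapsto LL^*$ shows that so are
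\begin{equation}\label{eq:Rsets}
\{R\mid R=R^*>0\}\qquad\text{and}\qquad\{R\mid R=R^*\ge0,\ \rk R\le t\},\quad 0\le t\le\ell .
\end{equation}
The next lemma passes from fixed to varying data. We write $S_D:=\{J\in\cJ\mid(D,J)\in S\}$.

\begin{Lemma}\label{lem:transfer}
Let $\cD$ be a parametrized set of data and let $\cD'$ be Euclidean dense in $\cD$.
\begin{enumerate}[(a)]
\item If $S$ is relative generic in $\cD\times\cJ$, then $S_D$ is generic in $\cJ$ for some $D\in\cD'$.
\item If $S$ is constructible and $S_D$ is generic in $\cJ$ for all $D\in\cD'$, then $S$ is relative generic in $\cD\times\cJ$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $\Omega\subseteq S$ be relatively Zariski open and dense in $V:=\cD\times\cJ$. It contains some $(D,J)$ with $D\in\cD'$. Then $\Omega_D\subseteq S_D$ is non-empty and Zariski open in $\cJ$.

(b) Let $\varphi:O\to V$ be a parametrization. Membership in $S$ depends only on which of finitely many polynomials vanish. Let $g$ be the product of those that do not vanish identically on $V$. Then $g\circ\varphi$ is a non-zero rational function, so $V\cap\{g\ne0\}$ is dense in $V$. This set lies either in $S$ or in $S^c$. In the second case, (a) would give $D\in\cD'$ for which $S_D$ and its complement are both generic, which is impossible.
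\end{proof}

\section{Generic sets}\label{sec:sets}

Up to and including Proposition~\ref{prop:main}, the data $D$ are fixed, $A=(J-R)Q$, and ``generically'' refers to $J\in\cJ$. Put
\[
G:=EQ^+,\qquad F:=W^*GU,\qquad P_J(s):=W^*(sG+R-J)U\in\K[s]^{p\times q}.
\]
By~\eqref{eq:data} we have $Q^*GQ=E^*QQ^+Q=E^*Q$. So $U^*GU$ is Hermitian and positive semidefinite, and it vanishes if, and only if, $E^*Q=0$. Semidefiniteness yields
\begin{equation}\label{eq:psd}
\cX\subseteq\cU,\quad X^*GX=0\qquad\implies\qquad U^*GX=0,\quad X^*GU=0 .
\end{equation}
Moreover, $Q^*Ex=E^*Qx=0$ for $x\in\ker Q$. Thus $\cU\perp E\ker Q$, and hence
\begin{equation}\label{eq:W0U}
\cW_0=\cU\quad\implies\quad f=0 .
\end{equation}
We first express the tests of Proposition~\ref{prop:crit} by compressions of $R-J$.

\begin{Lemma}\label{lem:red}
The following hold for every $J\in\cJ$.
\begin{enumerate}[(a)]
\item $\rk[E,A,B]=\rk[E,B]+\rk W_\infty^*(R-J)U$, and\\ $\rk[E,AZ,B]=\rk[E,B]+\rk W_\infty^*(R-J)U_0$ if $\im Z=\ker E$.
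\item $W\ker F^*=\cW_\infty$, $U\ker F=\cU_\infty$, and $\rk F=\rho$.
\item If
\begin{equation}\label{eq:ZJ}
\rk W_0^*(R-J)U=f+\rk W^*(R-J)U,
\end{equation}
then the uncontrollable modes of~\eqref{eq:pH} are the zeros of $P_J$. Otherwise they are the zeros of $P_J$ together with $0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We use the identity $\rk[M,N]=\rk N+\rk Y^*M$, where $\cY=(\im N)^\perp$. With $N=[E,B]$ it gives~(a).

(b) The image of $E-GQ=E(I-Q^+Q)$ is $E\ker Q$, so $W^*E=W^*GQ$. Hence $w\in\cW$ satisfies $w^*GU=0$ if, and only if, $w^*E=0$. This proves the first and the third claim. Similarly, $W^*GQx=0$ if, and only if, $E(x-x')\in\im B$ for some $x'\in\ker Q$, that is, $Qx\in\cU_\infty$.

(c) For $\lambda\ne0$ the image of $\lambda E-A$ contains $E\ker Q$. Therefore
\[
\rk[\lambda E-A,B]=\ell-p+\rk W^*(\lambda E-A)=\ell-p+\rk P_J(\lambda).
\]
At $\lambda=0$ we have
\[
\rk[-A,B]=\ell-p-f+\rk W_0^*(R-J)U\le\ell-p+\rk P_J(0),
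\]
since $\cW$ has codimension $f$ in $\cW_0$. Equality is the same as~\eqref{eq:ZJ}.
\end{proof}

In the next three lemmas $\cY\subseteq\K^\ell$ and $\cX\subseteq\cU$ are subspaces, and
\[
a=\dim\cY,\quad b=\dim\cX,\quad d=|a-b|,\quad \cC=\cY\cap\cX,\quad c=\dim\cC .
\]
We choose bases $Y=[C,Y']$ and $X=[C,X']$, and put $\Pi_J(s):=Y^*(sG+R-J)X$.

\begin{Lemma}\label{lem:comp}
The map $J\mapsto Y^*JX$ maps $\cJ$ onto the set of all matrices in $\K^{a\times b}$ whose leading $c\times c$ block is skew-Hermitian.
\end{Lemma}

\begin{proof}
The columns of $T=[C,Y',X']$ are independent, so $T^*JT$ is an arbitrary skew-Hermitian matrix. The matrix $Y^*JX$ consists of its blocks $(1,1)$, $(1,3)$, $(2,1)$ and $(2,3)$.
\end{proof}

We count dimensions in the complexification $\cJ_\C=\cJ\oplus i\cJ$. This is $\C^{\ell\times\ell}$ if $\K=\C$, and the space of complex matrices with $J^\top=-J$ if $\K=\R$. Two standard facts will be used. First, if a regular map sends a complex constructible set into a set of dimension at most $\alpha$, with fibres of dimension at most $\beta$, then the former set has dimension at most $\alpha+\beta$~\cite[Lecture~11]{Har}. Second, a constructible subset of $\cJ_\C$ of codimension at least $\kappa$ meets $\cJ$ inside a real algebraic set of codimension at least $\kappa$. This holds because a real algebraic set has the same dimension as its complex Zariski closure.

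Call $\lambda\in\C$ \emph{exceptional} if $\K=\R$, $c=\min\{a,b\}$ and $C^*(\lambda G+R)C=0$. The following proof adapts the usual count for determinantal varieties~\cite[Lecture~12]{Har}.

\begin{Lemma}\label{lem:count}
For $\lambda\in\C$, the set of $J\in\cJ_\C$ with $\rk\Pi_J(\lambda)<\min\{a,b\}$ has codimension at least $d$. If $\lambda$ is not exceptional, it has codimension at least $d+1$.
\end{Lemma}

\begin{proof}
Let $\K=\R$. The matrix $H:=C^\top(\lambda G+R)C$ is complex symmetric, since $\cC\subseteq\cU$. By Lemma~\ref{lem:comp}, $J\mapsto\Pi_J(\lambda)$ is an affine surjection from $\cJ_\C$ onto
\[
\cA=\{M\in\C^{a\times b}\mid\text{the leading $c\times c$ block of $M$ has symmetric part }H\}.
\]
If $\K=\C$, it is a surjection onto $\C^{a\times b}$, and the argument below applies with $c$ replaced by~$0$. It suffices to bound the codimension in $\cA$. The set in question is empty if $ab=0$. After transposing if necessary, we may assume $a\ge b\ge1$.

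Consider the pairs $(M,[v])\in\cA\times\mathbb P^{b-1}$ with $Mv=0$. Write $v=(v_1,v_2)$ with $v_1\in\C^c$.

If $v_2\ne0$, then $M\mapsto Mv$ maps $\cA$ onto $\C^a$, because the last $b-c$ columns are unrestricted. These pairs form a set of dimension at most
\[
(\dim\cA-a)+(b-1)=\dim\cA-d-1 .
\]

Let $v_2=0$. As $K$ runs through the complex skew-symmetric matrices, $Kv_1$ runs through all $w$ with $v_1^\top w=0$: take $K=wz^\top-zw^\top$ with $z^\top v_1=1$. The last $a-c$ rows of $M$ are unrestricted. Hence $\{M\in\cA\mid Mv=0\}$ is empty or has codimension $a-1$. It is empty unless $v_1^\top Hv_1=0$. The points $[v]$ with $v_2=0$ and $v_1^\top Hv_1=0$ form a set of dimension at most $b-2$, unless $c=b$ and $H=0$, when the dimension is $b-1$. So these pairs form a set of dimension at most $\dim\cA-d-1$, or at most $\dim\cA-d$ if $\lambda$ is exceptional.

Projection to $\cA$ does not increase the dimension, and the claim follows.
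\end{proof}

We call the pair $(\cY,\cX)$ \emph{degenerate} if
\[
\K=\R,\qquad\cX\subsetneq\cY,\qquad RX=0,\qquad X^*GX=0,\qquad Y^*GX\ne0 .
\]
By~\eqref{eq:psd}, a pair with $\cY\subseteq\cU$ is never degenerate. Neither is a pair with $a\le b$.

\begin{Lemma}\label{lem:rect}\
\begin{enumerate}[(a)]
\item Generically, $\rk Y^*(R-J)X=\gamma(\cY,\cX)$.
\item Let $d\ge1$ and let $(\cY,\cX)$ be non-degenerate. Then $\Pi_J(\lambda)$ has full rank for all $\lambda\in\C$ and all $J$ outside an algebraic subset of $\cJ$ of codimension at least $d$.
\item Let $(\cY,\cX)$ be degenerate. If $d\ge2$ or $b$ is even, then generically $\Pi_J(\lambda)$ has full rank for all $\lambda\in\C$. If $d=1$ and $b$ is odd, then generically $\Pi_J$ has exactly one zero. It is real, and each sign occurs on a non-empty Euclidean open subset of $\cJ$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) By Lemma~\ref{lem:count} with $\lambda=0$, the rank is generically full unless $\K=\R$, $\cY=\cX$ and $X^\top RX=0$. In that case $RX=0$, and the matrix is an arbitrary real skew-symmetric $b\times b$ matrix. Its generic rank is $b$ for even $b$ and $b-1$ for odd $b$.

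(b) Let $\Gamma$ be the set of $(J,\lambda)\in\cJ_\C\times\C$ for which $\Pi_J(\lambda)$ does not have full rank. Either at most one $\lambda$ is exceptional, or all are. In the first case Lemma~\ref{lem:count} gives $\dim\Gamma\le\dim\cJ_\C-d$, and we project $\Gamma$ to $\cJ_\C$.

In the second case $\K=\R$, one of $\cY,\cX$ contains the other, $C^*GC=0$ and $RC=0$. Then $Y^*GX=0$. This follows from~\eqref{eq:psd} if $\cY\subseteq\cX$, and from non-degeneracy if $\cX\subsetneq\cY$. So $\Pi_J$ is constant in $s$, and Lemma~\ref{lem:count} with $\lambda=0$ gives the claim.

(c) Lemma~\ref{lem:count} gives $\dim\Gamma\le\dim\cJ_\C-d+1$, which settles the case $d\ge2$. If $d=1$, then by Lemma~\ref{lem:comp}
\[
\Pi_J(s)=\begin{bmatrix}K\\ s g^\top+w^\top\end{bmatrix},
\]
where $g\in\R^b\setminus\{0\}$ is fixed, while $K=-K^\top$ and $w\in\R^b$ are arbitrary. If $b$ is even, $K$ is generically invertible. Let $b$ be odd. The condition $\rk[K^\top,g]=b$ is Zariski open and can be satisfied. It means that $\ker K$ is spanned by a vector $v$ with $g^\top v\ne0$. The only zero is then $-w^\top v/g^\top v$. It depends continuously on $(K,w)$ and takes every real value.
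\end{proof}

It remains to treat square pencils $P_J$.

\begin{Lemma}\label{lem:square}
Let $p=q$ and $\rho\ge1$. Then $\deg\det P_J\le\nu$ for all $J\in\cJ$, and the coefficient of $s^\nu$ is generically non-zero.
\end{Lemma}

\begin{proof}
Choose orthonormal bases $W=[W',W_\infty]$ and $U=[U',U_\infty]$. By Lemma~\ref{lem:red}\,(b), $F=\diag(F_1,0)$, where $F_1=W'^*GU'\in\K^{\rho\times\rho}$ is invertible. So the degree is at most $\rho$, and the coefficient of $s^\rho$ is
\[
\det F_1\cdot\det W_\infty^*(R-J)U_\infty .
\]
If $\varepsilon(\cW_\infty,\cU_\infty)=0$, the claim follows from Lemma~\ref{lem:rect}\,(a).

Otherwise $\cW_\infty=\cU_\infty$ is critical, and this coefficient vanishes for all $J$. The coefficient of $s^{\rho-1}$ is a polynomial in $J$, so it suffices to find one $J$ where it is non-zero. We may take $W_\infty=U_\infty=[z,N]$ with a single column $z$, and $W'=U'$ in case $\cW=\cU$. The number of columns of $N$ is even. Let $K$ be an invertible real skew-symmetric matrix of that size, let $y\perp\cU_\infty$, and put
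\[
J=yz^\top-zy^\top+NKN^\top .
\]
Since $Rz=0$ and $RN=0$, we obtain
\[
P_J(s)=\begin{bmatrix}sF_1+W'^\top RU'&-W'^\top y&0\\ y^\top U'&0&0\\0&0&-K\end{bmatrix}.
\]
Its determinant is $\det K\cdot y^\top U'\adj(sF_1+W'^\top RU')W'^\top y$. The coefficient of $s^{\rho-1}$ is therefore
\[
\det K\cdot\det F_1\cdot y^\top Ty,\qquad T:=U'F_1^{-1}W'^\top\ne0 .
\]
Suppose that $y^\top Ty=0$ for all $y\perp\cU_\infty$. Both $T$ and $T^\top$ vanish on $\cU_\infty$, so $T$ is skew-symmetric. Then $\im U'=\im T=\im T^\top=\im W'$. Hence $\cW=\cU$ and $W'=U'$. But then $F_1=U'^\top GU'$ is symmetric, and so is $T$. This contradicts $T\ne0$.
\end{proof}

We now collect the information on uncontrollable modes. Part~(c) combines the usual energy argument (see, e.g.,~\cite{MMW}) with Lemma~\ref{lem:rect}. Part~(d) uses the classical argument for pole placement with one input.

\begin{Proposition}\label{prop:main}\
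\begin{enumerate}[(a)]
\item Equation~\eqref{eq:ZJ} holds generically if \eqref{eq:Z} holds, and fails generically otherwise.
\item Generically, $P_J$ has no zero if $\nu=0$, and at least one zero if $\nu\ge1$.
\item Let $\nu\ge1$ and $\cW=\cU$. Generically, all zeros of $P_J$ have negative real part if $RQ\ne0$, and all lie on the imaginary axis if $RQ=0$.
\item Let $\nu\ge1$ and $\cW\ne\cU$. Then all zeros of $P_J$ have negative real part on some non-empty Euclidean open subset of $\cJ$. On another such subset, $P_J$ has a zero with positive real part.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) If $f=0$, then~\eqref{eq:ZJ} always holds. Let $f\ge1$. Then $\varepsilon(\cW_0,\cU)=0$ by~\eqref{eq:W0U}. By Lemma~\ref{lem:rect}\,(a), equation~\eqref{eq:ZJ} generically reads
\[
\min\{p+f,q\}=f+\min\{p,q\}-\varepsilon(\cW,\cU).
\]
If $\varepsilon(\cW,\cU)=0$, this is equivalent to $p+f\le q$. If $\varepsilon(\cW,\cU)=1$, then $p=q$, and it is equivalent to $f=1$.

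(b) If $\rho=0$, then $P_J$ is constant in $s$ and has no zeros. Let $\rho\ge1$. For $p=q$ apply Lemma~\ref{lem:square}. For $p\ne q$ apply Lemma~\ref{lem:rect}\,(b),\,(c) to $(\cW,\cU)$. The second line of~\eqref{eq:nu} says precisely that this pair is degenerate with $d=1$ and $b$ odd.

(c) Take $W=U$, so that $F=F^*\ge0$. By Lemma~\ref{lem:square} we may assume $\det P_J\not\equiv0$. Let $P_J(\lambda)v=0$ with $v\in\C^q\setminus\{0\}$. Then $Fv\ne0$, since otherwise $P_J(s)v\equiv0$. Thus $v^*Fv>0$, and the real part of $v^*P_J(\lambda)v=0$ reads
\[
(\operatorname{Re}\lambda)\,v^*Fv+(Uv)^*R\,Uv=0 .
\]
So $\operatorname{Re}\lambda\le0$, with equality if, and only if, $RUv=0$. This settles the case $RQ=0$.

If $RQ\ne0$, then $\cX:=\cU\cap\ker R$ is a proper subspace of $\cU$. If $\operatorname{Re}\lambda=0$, then $Uv$ lies in the complex span of $\cX$, so $U^*(\lambda G+R-J)X$ does not have full column rank. The pair $(\cU,\cX)$ is non-degenerate, and Lemma~\ref{lem:rect}\,(b) excludes this generically.

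(d) For $p=q+1$ this is Lemma~\ref{lem:rect}\,(c). Let $p=q$. Then $\cW\cap\cU$ lies in a hyperplane $\cY$ of $\cW$. Choose $W$ so that its first $q-1$ columns span $\cY$. The pair $(\cY,\cU)$ is non-degenerate. By Lemmas~\ref{lem:rect}\,(b) and~\ref{lem:square} there is $J_0\in\cJ$ with two properties: $\det P_{J_0}$ has degree $\nu$, with leading coefficient $\alpha\neq0$, and the pencil $\Pi$ formed by the first $q-1$ rows of $P_{J_0}$ has full row rank at every $\lambda\in\C$.

Let $\pi\in\K[s]^q$ be the vector of cofactors of the last row of $P_{J_0}$. Then $\Pi\pi=0$, and $\pi(\lambda)\ne0$ for all $\lambda\in\C$. The Kronecker form of $\Pi$ over $\K$~\cite[Ch.~XII]{Gan} has no finite eigenvalues, no left singular blocks, and exactly one right singular block, say of size $\eta\times(\eta+1)$. So the kernel of $\Pi$ over $\K(s)$ is spanned by
\[
T\,(1,s,\dots,s^\eta,0,\dots,0)^\top
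\]
for some invertible $T\in\K^{q\times q}$. Since $\pi$ is polynomial and vanishes nowhere, it is a non-zero constant multiple of this vector. (If $q=1$, then $\pi=1$ and $\eta=0$.) Hence $w^\top\pi$, $w\in\K^q$, runs through all polynomials over $\K$ of degree at most $\eta$. Expansion of $\det P_{J_0}$ along the last row gives $\nu\le\eta+1$.

By Lemma~\ref{lem:comp}, for each $w\in\K^q$ there is $J\in\cJ$ with $P_J=P_{J_0}+e_qw^\top$, and then
\[
\det P_J=\det P_{J_0}+w^\top\pi .
\]
As $\nu-1\le\eta$, both $\alpha(s+1)^\nu$ and $\alpha(s-1)^\nu$ occur as $\det P_J$. The degree never exceeds $\nu$, so the zeros depend continuously on $J$ near these two points.
\end{proof}

The last lemma of this section describes the pairs $(E,Q)$ of bounded ranks. Normal forms for such pairs are studied in~\cite{MMW,Dro}. We need one under transformations that preserve~\eqref{eq:data}, and include its short proof.

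\begin{Lemma}\label{lem:pairs}
Let $0\le r,q\le\mu$, and let $\Omega$ be the set of pairs $(E,Q)$ with $E^*Q=Q^*E\ge0$, $\rk E\le r$ and $\rk Q\le q$. For each integer $k$ with
\begin{equation}\label{eq:k}
\max\{r,q\}\le k\le\min\{\mu,r+q\},
\end{equation}
the set
\[
\Omega_k:=\bigl\{(E,Q)\in\Omega\bigm|\rk\EQ\ge k,\ \rk E^*Q\ge r+q-k\bigr\}
\]
is non-empty, parametrized and relatively Zariski open in $\Omega$. On $\Omega_k$ we have $\rk E=r$, $\rk Q=q$ and $\rk\EQ=k$. The union of these sets is Euclidean dense in $\Omega$.
\end{Lemma}

\begin{proof}
\textsc{Step 1: Normal form.} The transformations
\begin{equation}\label{eq:action}
(E,Q)\mapsto(L^{-1}ET,\,L^*QT),\qquad L,T\text{ invertible},
\end{equation}
preserve $\Omega$ and all ranks in question. Let $(E,Q)\in\Omega$. Since $\ker E+\ker Q\subseteq\ker E^*Q$, there is an invertible $T=[T_1,\dots,T_5]$ with
\begin{gather*}
\im T_5=\ker E\cap\ker Q,\qquad\im[T_2,T_5]=\ker Q,\qquad\im[T_3,T_5]=\ker E,\\
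\im[T_2,T_3,T_4,T_5]=\ker E^*Q,\qquad T_1^*E^*QT_1=I .
\end{gather*}
Let $T_i$ have $n_i$ columns. The matrices $M=E[T_1,T_2,T_4]$ and $N=Q[T_1,T_3,T_4]$ have full column rank, and $N^*M=\diag(I_{n_1},0)$. Choose $M'$ with $N^*M'=\left[\begin{smallmatrix}0\\ I_{n_3+n_4}\end{smallmatrix}\right]$, and choose $M''$ so that $[ET_2,ET_4,M'']$ is a basis of $\ker N^*$. Then $L=[M,M',M'']$ is invertible.

After~\eqref{eq:action}, the pairs of corresponding columns of $E$ and $Q$ in the five groups have the forms
\[
(e_i,e_i),\qquad(e_i,0),\qquad(0,e_i),\qquad(e_i,e_j)\text{ with }i\ne j,\qquad(0,0),
\]
and different columns involve different unit vectors. In particular, $n_1,\dots,n_4$ determine the orbit of $(E,Q)$, and
\begin{gather*}
\rk E=n_1+n_2+n_4,\qquad\rk Q=n_1+n_3+n_4,\\
\rk\EQ=n_1+n_2+n_3+n_4,\qquad\rk E^*Q=n_1 .
\end{gather*}
Consequently,
\begin{equation}\label{eq:ranks}
\rk\EQ+\rk E^*Q=\rk E+\rk Q-n_4 .
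\end{equation}

\textsc{Step 2: The sets $\Omega_k$.} They are relatively Zariski open by definition. By~\eqref{eq:ranks}, a pair lies in $\Omega_k$ if, and only if,
\[
(n_1,n_2,n_3,n_4)=(r+q-k,\ k-q,\ k-r,\ 0).
\]
By~\eqref{eq:k} these numbers are realized by a pair of diagonal matrices. So $\Omega_k$ is a single orbit of~\eqref{eq:action}. It is therefore parametrized, and the ranks are as stated.

\textsc{Step 3: Density.} Take a pair in normal form and replace each column pair $(e_i,e_j)$, $i\neq j$, by $(e_i,e_j+\delta e_i)$ with small $\delta>0$. The new pair lies in $\Omega$, and it has $n_4=0$ by~\eqref{eq:ranks}. A pair with $n_4=0$ is equivalent under~\eqref{eq:action} to a pair of non-negative diagonal matrices. In such a pair, replace zero diagonal entries by small positive ones until the ranks are $r$ and $q$. For diagonal pairs, $\rk\EQ+\rk E^*Q=\rk E+\rk Q$. Hence the resulting pair lies in $\Omega_k$ for $k=\rk\EQ$, and this $k$ satisfies~\eqref{eq:k}.
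\end{proof}

\section{Generic and relative generic controllability}\label{sec:contr}

We can now state the main result. The invariants are those of Definition~\ref{def:inv}.

\begin{Theorem}\label{thm:contr}
Let $(E,R,Q,B)$ be any fixed matrices with~\eqref{eq:data}. The system~\eqref{eq:pH} is, for generic $J\in\cJ$,
\begin{center}
\begin{tabular}{rlcl}
(i)&freely initializable&$\iff$&$\gamma(\cW_\infty,\cU)=0$,\\[1ex]
(ii)&impulse controllable&$\iff$&$\gamma(\cW_\infty,\cU)=\gamma(\cW_\infty,\cU_0)$,\\[1ex]
(iii)&behaviourally controllable&$\iff$&\eqref{eq:Z} holds and $\nu=0$,\\[1ex]
(iv)&completely controllable&$\iff$&the conditions in (i) and (iii) hold,\\[1ex]
(v)&strongly controllable&$\iff$&the conditions in (ii) and (iii) hold.
\end{tabular}
\end{center}
Whenever a condition on the right fails, the property on the left fails for generic $J\in\cJ$.
\end{Theorem}

\begin{proof}
By Lemmas~\ref{lem:red}\,(a) and~\ref{lem:rect}\,(a), generically
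\[
\rk[E,A,B]=\rk[E,B]+\gamma(\cW_\infty,\cU),\qquad\rk[E,AZ,B]=\rk[E,B]+\gamma(\cW_\infty,\cU_0).
\]
By Lemma~\ref{lem:red}\,(c) and Proposition~\ref{prop:main}\,(a),\,(b), there is generically no uncontrollable mode if \eqref{eq:Z} holds and $\nu=0$, and generically at least one otherwise. All claims now follow from Proposition~\ref{prop:crit}.
\end{proof}

\begin{Example}\label{ex:contr}
(a) Let $E=I_\ell$ and $Q\ne0$. Then $\cW_\infty=\{0\}$ and $\cW\subseteq\cU$, with $\cW=\cU$ if, and only if, $QB=0$. So for every $R\ge0$, the system $\dot x=(J-R)Qx+Bu$ is controllable for generic $J$ if, and only if,
\[
QB\ne0\qquad\text{and}\qquad\rk Q+\rk B\ge\ell .
\]

(b) Let $E=\diag(1,0)$, $Q=I_2$, $R=0$ and $B=e_1$. Then $\cW_\infty=\cU_0=\K e_2$. Impulse controllability is generic for $\K=\C$ and fails generically for $\K=\R$.

(c) Let $\ell=3$, $n=m=1$, $Q=e_1$, $E=e_2$, $B=e_3$ and $R=0$. The equations are
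\[
0=J_{11}x,\qquad\dot x=J_{21}x,\qquad0=J_{31}x+u .
\]
For $\K=\C$ the behaviour is generically trivial, hence controllable. For $\K=\R$ the second line of~\eqref{eq:nu} applies, and $J_{21}$ is an uncontrollable mode.
\end{Example}

The dimension count also bounds the size of the exceptional set. This yields a counterpart of the generic convexity theorem of~\cite{HO} in which only $J$ varies.

\begin{Corollary}\label{cor:codim}
Let the data satisfy $\rk[E,B]=\ell$ and $\kappa:=\rk Q+\rk B-\ell\ge1$. Then~\eqref{eq:pH} is completely controllable for all $J$ outside an algebraic set $\mathbb V\subseteq\cJ$ of codimension at least $\kappa$. If $\kappa\ge2$, then for generic $(J_1,J_2)\in\cJ^2$ it is completely controllable at every point of the line $J_1+\R(J_2-J_1)$.
\end{Corollary}

\begin{proof}
If~\eqref{eq:pH} is not completely controllable, then the rows of $W_0^*(\lambda E-A)$ are dependent for some $\lambda\in\C$. Multiplication from the right by $Q^+U$ shows that the rows of $W_0^*(\lambda G+R-J)U$ are dependent. Since $\dim\cW_0=q-\kappa<q$, Lemma~\ref{lem:rect}\,(b) provides $\mathbb V$.

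The pairs whose line meets $\mathbb V$ form the image of $\mathbb V\times\cJ\times\R$ under
\[
(J,\Delta,t)\mapsto(J-t\Delta,\ J+(1-t)\Delta).
\]
For $\kappa\ge2$ this is a semialgebraic set of dimension less than $2\dim\cJ$. It therefore lies in a proper algebraic set~\cite[Sec.~2.8]{BCR}.
\end{proof}

The bound $\kappa$ cannot be raised in general. Let $\K=\R$, $\ell$ odd, $E=Q=I_\ell$, $R=0$ and $1\le\rk B<\ell$, so that $\kappa=\rk B$. On the open set where $\rk J=\ell-1$, the map $J\mapsto\ker J$ to real projective space is equivariant under the orthogonal group, and hence a submersion. So the matrices in this set with $\ker J\subseteq\ker B^\top$ form a manifold of codimension $\kappa$. For each of them $0$ is an uncontrollable mode.

If $B$ varies as well, the parity conditions disappear and only three ranks matter.

\begin{Theorem}\label{thm:JB}
Let $\cT$ be a parametrized set of triples $(E,R,Q)$ with~\eqref{eq:data} on which
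\[
r=\rk E,\qquad q=\rk Q,\qquad k=\rk\EQ
\]
are constant; for instance, a single triple. In $\cT\times\K^{\ell\times m}\times\cJ$, the system~\eqref{eq:pH} is relative generically
\begin{center}
\begin{tabular}{rlcl}
(i)&freely initializable&$\iff$&$q=0$ or $\ell\le r+m$,\\[1ex]
(ii)&impulse controllable&$\iff$&$k=r+q$ or $\ell\le k+m$,\\[1ex]
(iii)&behaviourally controllable&$\iff$&
$\begin{cases}\ell\le q+m,&\text{if }k>q,\\ r=0\text{ or }\ell\ne q+m,&\text{if }k=q.\end{cases}$
\end{tabular}
\end{center}
The criterion for complete controllability is the conjunction of (i) and (iii), and that for strong controllability is the conjunction of (ii) and (iii). Whenever a criterion fails, the negation of the property is relative generic.
\end{Theorem}

\begin{proof}
Fix $(E,R,Q)\in\cT$. Then $\dim E\ker Q=k-q$ and $\dim\cU_0=k-r$. For generic $B$ we have
\[
\dim\cW_0=(\ell-m)_+,\qquad p=(\ell-m-k+q)_+,\qquad\dim\cW_\infty=(\ell-m-r)_+,
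\]
and neither of $\cU,\cU_0$ lies in $\cW_0$ unless it is zero. Let $\cD'$ be the set of data in $\cD=\cT\times\K^{\ell\times m}$ with these properties. It is dense in $\cD$. By Lemma~\ref{lem:transfer}\,(b), applied to each property or to its negation, it suffices to show that on $\cD'$ the criteria of Theorem~\ref{thm:contr} take the stated form.

On $\cD'$ we have $\varepsilon(\cW_\infty,\cU)=\varepsilon(\cW_\infty,\cU_0)=\varepsilon(\cW,\cU)=0$, and the second line of~\eqref{eq:nu} does not occur. With $w=(\ell-m-r)_+$, the first two criteria become
\[
\min\{w,q\}=0\qquad\text{and}\qquad\min\{w,q\}=\min\{w,k-r\}.
\]
Since $0\le k-r\le q$, this gives (i) and (ii).

Next, $f=\min\{k-q,(\ell-m)_+\}$. So \eqref{eq:Z} holds if, and only if, $k=q$ or $\ell\le q+m$. Further, $\rho=\min\{p,r+q-k\}$. If $p=q$, then $\rho=r+q-k$, and $\dim\cU_\infty=q-\rho=k-r$ by Lemma~\ref{lem:red}\,(b). In that case $\cU_\infty=\cU_0$ and $\varepsilon(\cW_\infty,\cU_\infty)=0$. It follows that
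\[
\nu\ge1\quad\iff\quad\ell=k+m\ \text{ and }\ k<r+q .
\]
For $k>q$, the inequality $\ell\le q+m$ already forces $\nu=0$. For $k=q$, we have $\nu=0$ if, and only if, $r=0$ or $\ell\ne q+m$. This gives (iii).
\end{proof}

We turn to bounds on the ranks. The set $\cR$ below may be a single matrix or any of the sets~\eqref{eq:Rsets}.

\begin{Theorem}\label{thm:rank}
Let $0\le r,q\le\mu$, and let $\cR$ be a parametrized set of positive semidefinite Hermitian matrices. Each of the five controllability properties is relative generic in $\Sigma^{r,q}_\cR$ if, and only if, its criterion in Theorem~\ref{thm:JB} holds for all $k$ with~\eqref{eq:k}. Its negation is relative generic if, and only if, the criterion fails for all these $k$.

In particular, if $r,q\ge1$, then the systems in $\Sigma^{r,q}_\cR$ are relative generically
\begin{center}
\begin{tabular}{rlcl}
(i)&freely initializable&$\iff$&$\ell\le r+m$,\\[1ex]
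(ii)&impulse controllable&$\iff$&$\ell\le\max\{r,q\}+m$,\\[1ex]
(iii)&behaviourally controllable&$\iff$&$\ell<q+m$, or ($\ell=q+m$ and $r>q$),\\
&&&or ($\ell>q+m$ and $q=n$),\\[1ex]
(iv)&completely controllable&$\iff$&$\ell\le\min\{r,q\}+m$ and $\ell<\max\{r,q\}+m$,\\[1ex]
(v)&strongly controllable&$\iff$&$\ell\le q+m$ and $\ell<\max\{r,q\}+m$.
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
Let $V_k$ be the set of systems in $\Sigma^{r,q}_\cR$ with $(E,Q)\in\Omega_k$. By Lemma~\ref{lem:pairs}, these sets are non-empty and relatively Zariski open, and their union is dense. A relatively Zariski open dense subset of $\Sigma^{r,q}_\cR$ meets each $V_k$ in a set of the same kind. Conversely, a union of such subsets, one for each $V_k$, is relatively Zariski open and dense in $\Sigma^{r,q}_\cR$. Hence, for every set $S$,
\begin{equation}\label{eq:glue}
S\text{ is relative generic in }\Sigma^{r,q}_\cR\iff S\text{ is relative generic in every }V_k .
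\end{equation}
Theorem~\ref{thm:JB} applies to each $V_k$, and the first part follows.

Let $r,q\ge1$. Statement (i) is immediate. The smallest value in~\eqref{eq:k} is $k=\max\{r,q\}<r+q$, which gives (ii).

For (iii) there are three cases. If $\ell<q+m$, the criterion holds for every $k$. If $\ell=q+m$, it holds exactly for $k>q$, and all admissible $k$ satisfy this if, and only if, $r>q$. If $\ell>q+m$, it holds exactly for $k=q$. This is the only admissible value if, and only if, $q=\mu$, which here means $q=n$.

Finally, the case $\ell>q+m$, $q=n$ is incompatible with (i) and with (ii), because then $r\le q$. Combining the other two cases with (i) and (ii) gives (iv) and (v).
\end{proof}

\begin{Remark}\label{rem:special}
(a) Let $q=\mu$, so that $Q$ is not restricted. Then only $k=\mu$ occurs, and each controllability property or its negation is relative generic. For $1\le r\le\mu$ the five criteria read, in order,
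\[
\ell\le r+m,\qquad\ell\le n+m,\qquad\ell\ne n+m,\qquad\ell\le\min\{r,n-1\}+m,\qquad\ell<n+m .
\]
This answers the question in~\cite[Sec.~6]{IKS} for controllability. For $r=\mu$ we recover~\cite[Thm.~4.1]{IKS}.

(b) Let $1\le r\le q<\mu$ and $\ell\ge q+m$. Then $k=q$ and $k=q+1$ both occur, and the criterion for behavioural controllability holds for exactly one of them. So the behaviourally controllable systems and the remaining ones both have interior points in $\Sigma^{r,q}_\cR$. This already happens for $\ell=n=2$ and $r=q=m=1$.
\end{Remark}

\section{Generic and relative generic stabilizability}\label{sec:stab}

Stabilizability involves inequalities, and for fixed data there are three possible outcomes.

\begin{Theorem}\label{thm:stab}
Let $(E,R,Q,B)$ be any fixed matrices with~\eqref{eq:data}. Let $S$ be the set of $J\in\cJ$ for which~\eqref{eq:pH} is behaviourally stabilizable.
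\begin{enumerate}[(i)]
\item Suppose that \eqref{eq:Z} holds. If $\nu=0$, or if $\cW=\cU$ and $RQ\ne0$, then $S$ is generic in $\cJ$.
\item If \eqref{eq:Z} holds, $\nu\ge1$ and $\cW\ne\cU$, then both $S$ and $\cJ\setminus S$ have interior points.
\item In all other cases $\cJ\setminus S$ is generic in $\cJ$.
\end{enumerate}
The same classification holds for complete stabilizability if $\gamma(\cW_\infty,\cU)=0$, and for strong stabilizability if $\gamma(\cW_\infty,\cU)=\gamma(\cW_\infty,\cU_0)$. If the respective equation fails, then that property fails for generic $J$.
\end{Theorem}

\begin{proof}
If \eqref{eq:Z} fails, then $0$ is generically an uncontrollable mode, by Lemma~\ref{lem:red}\,(c) and Proposition~\ref{prop:main}\,(a). So $\cJ\setminus S$ is generic.

If \eqref{eq:Z} holds, then the uncontrollable modes are the zeros of $P_J$ for all $J$ in a non-empty Zariski open set. Statement (i) follows from Proposition~\ref{prop:main}\,(b),\,(c), and (ii) from Proposition~\ref{prop:main}\,(d). In the remaining case $\nu\ge1$, $\cW=\cU$ and $RQ=0$. Then there is generically an uncontrollable mode on the imaginary axis, again by Proposition~\ref{prop:main}\,(b),\,(c).

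The claims on complete and strong stabilizability follow from Proposition~\ref{prop:crit}\,(iv),\,(v) and Theorem~\ref{thm:contr}\,(i),\,(ii).
\end{proof}

This identifies the data for which the two kinds of genericity differ.

\begin{Corollary}\label{cor:gap}
For fixed data, behavioural stabilizability is generic in $\cJ$ while behavioural controllability is not if, and only if,
\[
\ker B^*=\im Q,\qquad RQ\ne0,\qquad\nu\ge1 .
\]
\end{Corollary}

\begin{proof}
By Theorems~\ref{thm:contr} and~\ref{thm:stab}, this happens exactly if \eqref{eq:Z} holds, $\nu\ge1$, $\cW=\cU$ and $RQ\ne0$. Under the last two conditions, $p=q$ and $\cU$ is not critical. Then \eqref{eq:Z} means $f=0$, that is, $\cW_0=\cU$. Conversely, $\cW_0=\cU$ implies $f=0$ and $\cW=\cU$ by~\eqref{eq:W0U}.
\end{proof}

An example is $E=I_2$, $Q=R=\diag(1,0)$, $B=e_2$. The difference disappears once $B$ varies.

\begin{Theorem}\label{thm:stabrank}
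In each of the reference sets of Theorems~\ref{thm:JB} and~\ref{thm:rank}, behavioural, complete or strong stabilizability is relative generic if, and only if, the corresponding controllability property is.
\end{Theorem}

\begin{proof}
Each controllability property implies the corresponding stabilizability property. For the converse, by~\eqref{eq:glue} it suffices to consider the sets of Theorem~\ref{thm:JB}. Let $\cD'$ be as in the proof of that theorem, and let one of the stabilizability properties be relative generic. By Lemma~\ref{lem:transfer}\,(a), it is generic in $\cJ$ for some $D\in\cD'$.

For data in $\cD'$, the equality $\cW=\cU$ forces $Q=0$. So Theorem~\ref{thm:stab} shows that $D$ satisfies the criterion of Theorem~\ref{thm:contr} for the corresponding controllability property. On $\cD'$ this is the criterion of Theorem~\ref{thm:JB}, and the claim follows.
\end{proof}

For $q=\mu$ this answers the question in~\cite[Sec.~6]{IKS} for stabilizability. For $r=q=\mu$ it gives the equivalences of~\cite[Thm.~5.1]{IKS}.

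\section{Conclusion and outlook}\label{sec:concl}

For every choice of $E,R,Q,B$ with~\eqref{eq:data}, we have decided which of five controllability and three stabilizability properties hold for a generic interconnection matrix. The criteria of~\cite{IKS}, and their extension to bounded ranks, follow by letting the data vary.

Throughout, $J$ ranges over all skew-Hermitian matrices. If $J$ has the sparsity pattern of a given network, or has bounded rank, then Lemma~\ref{lem:comp} is not available, and our results do not cover these cases. We also leave open the exact codimension of the exceptional set for each choice of data; Corollary~\ref{cor:codim} gives a lower bound under two rank assumptions.

\end{document}
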